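\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{deflem}[theo]{Definition \& Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{exem}[theo]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\join}{\mathbin{\nabla}}
\newcommand{\sh}{\mathord{!}}
\DeclareMathOperator{\bx}{box}

\title{A short convergence proof for perturbed affine arithmetic\\
on stable linear filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, complete proof of the convergence theorem of Goubault and
Putot for perturbed affine arithmetic. In real arithmetic, on a \emph{stable
linear recursive filter of any order}, fixpoint iteration with the loop
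unfolded $q$ times converges and yields finite bounds on the output, provided
that $q$ and the cut-off interval are large enough. One norm inequality and the
convergence of monotone real sequences replace the lattice theory and the
auxiliary interval fixpoint of the original argument. When the iteration starts
from the join of the first $q$ abstract states, its limit contains every
output, and its bounds tend to the exact ones as $q$ grows.
\end{abstract}

\noindent\textbf{Keywords}\quad Abstract interpretation, affine arithmetic,
linear filters

\section{Introduction}

A numerical loop can be stable while its analysis by abstract interpretation
\cite{CC77} diverges. Interval arithmetic already fails on some filters of
order two, because it forgets the correlations between successive outputs.
Affine arithmetic \cite{CS93} keeps these correlations along one path of the
program. To find an invariant, however, an analyzer has to join the values of
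different iterations, and each join loses some of them.

Goubault and Putot \cite{GP08} extended affine forms by a perturbation term and
defined a join $\nabla$ on them. Their main theorem \cite[Section~4.3]{GP08}
states that, for every stable linear recursive filter, joining once every $q$
steps gives a convergent analysis for a suitable $q$. Their sketch of proof,
which is the only proof we know of, first treats filters whose feedback
coefficients have $\ell_1$ norm less than one. It reduces the semantic
equations to a scalar equation, compares this with an interval equation, and
uses the least fixpoint of the latter as a bound for one partial order. A limit
is then obtained from the bounded completeness of a lattice built on a second
partial order. The general case is reduced to this one by unfolding.

In this article we argue directly on the iterates. The $\ell_1$ norm of a form
is the largest absolute value in its range. Hence \emph{the norm of a join is
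the larger of the norms of its operands}, however many correlations are lost.
Since the linear part of a long block of filter steps contracts this norm, the
iterates stay in a ball. They converge because they are determined by finitely
many real numbers, each of which moves monotonically.

\paragraph{Contributions}
We prove the theorem for stable filters of any order, for all sufficiently
large $q$ and from any starting value, with an explicit bound on the iterates
(Theorem~\ref{main}). As in \cite{GP08}, arithmetic is exact, convergence is
asymptotic, and the cut-off interval of the analyzer must be large enough.
Correlated initial conditions and unknown constant inputs are covered. The only
external result we use is that the powers of a matrix of spectral radius less
than one tend to zero.

We also make precise which starting value gives a limit containing \emph{all}
outputs, a point left implicit in \cite{GP08}. For that starting value, we
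prove that the computed ranges approach the exact ones as $q$ grows
(Corollary~\ref{precise}). A statement of this kind is announced without proof
in \cite{GP08}.

The domain, its operators and the choice of $q$ through the row sums of a
matrix power are due to Goubault and Putot. For interval arithmetic, passing to
a matrix power had been proposed by Revol \cite{Rev04}; see
\cite[Section~3.1]{Rev23}.

\paragraph{Contents}
Section~\ref{problem} describes the filters and their evaluation in affine
arithmetic. Section~\ref{forms} recalls perturbed forms and proves the
properties of the join that we need. Section~\ref{iteration} defines the
iteration, proves the theorem and estimates the precision of the result.
Related work is discussed in Section~\ref{conclusion}.

\section{The problem}
\label{problem}

\subsection{The numerical schemes under study}

A \emph{linear recursive filter of order $n$} is a loop that computes
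\begin{equation}
\label{filter}
x_{k+n+1}=\sum_{i=1}^{n}a_i x_{k+i}+\sum_{j=1}^{n+1}b_j e_{k+j}
\qquad(k\geq 0)
\end{equation}
from bounded initial values and inputs $e_j\in[m,M]$. It is \emph{stable} if
all complex roots of $z^n-\sum_{i=1}^n a_i z^{i-1}$ have modulus less than one.

The state $v_k=(x_{k+1},\dots,x_{k+n},e_{k+1},\dots,e_{k+n})$ at the head of
the loop is a vector of dimension $d=2n$. It satisfies
\[
v_{k+1}=Tv_k+e_{k+n+1}\,w,\qquad
T=\begin{pmatrix}A&B\\0&N\end{pmatrix},
\]
where $A$ is the companion matrix of the polynomial above, $N$ is the nilpotent
matrix that shifts the stored inputs, and $B$ and $w$ are constant. For a
stable filter, all eigenvalues of $T$ have modulus less than one. Hence
$T^q\to0$ \cite[Theorem~5.6.12]{HJ}, that is,
\begin{equation}
\label{theta}
\theta_q:=\max_i\sum_j\bigl|(T^q)_{ij}\bigr|\longrightarrow 0
\qquad(q\to\infty).
\end{equation}
Nothing else about the filter will be used. In particular, temporary variables
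that are written before being read may be appended to the state, since they
only add zero eigenvalues.

\begin{exem}
\label{running}
Take $x_{k+3}=x_{k+2}-\frac12x_{k+1}$ with $x_1=-1$ and $x_2=1$. The roots are
$(1\pm\mathrm{i})/2$, and the next outputs are $\frac32,1,\frac14$. There are
no inputs, so we drop their coordinates. Then
\[
T=\begin{pmatrix}0&1\\-\frac12&1\end{pmatrix},\quad
T^2=\begin{pmatrix}-\frac12&1\\-\frac12&\frac12\end{pmatrix},\quad
T^3=\begin{pmatrix}-\frac12&\frac12\\-\frac14&0\end{pmatrix},\quad
T^4=-\tfrac14\,\mathrm{Id}.
\]
Thus $\theta_1=\theta_2=\frac32$, $\theta_3=1$, and $\theta_q<1$ for all
$q\geq4$.
\end{exem}

\subsection{Affine arithmetic on the unfolded loop}

A \emph{plain affine form} is a finite sum
$\hat x=\alpha^x_0+\sum_{i\geq1}\alpha^x_i\eps_i$ with real coefficients, where
the $\eps_i$ are \emph{noise symbols}. Its norm is
$\norm{\hat x}=\sum_{i\geq0}|\alpha^x_i|$. A \emph{valuation} $t$ assigns to
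each symbol a value in $[-1,1]$, and so gives the form a value $\hat x(t)$.
A \emph{plain environment} $Y$ is a column of $d$ plain forms, and $\norm Y$ is
the largest of their norms. A symbol is \emph{fresh} if it has not been used
anywhere before.

The initial states are described by a plain environment $V$, whose coordinates
may share symbols. Each new input is represented by $\hat c+\delta\eps_f$,
where the plain form $\hat c$ and the number $\delta\geq0$ are fixed and
$\eps_f$ is fresh. Independent inputs in $[m,M]$ correspond to
$\hat c=(m+M)/2$ and $\delta=(M-m)/2$. An unknown constant input corresponds to
$\delta=0$. An \emph{execution with parameter $t$} is a sequence of states with
$v_0=V(t)$ in which each new input equals $\hat c(t)+\delta s$ for some
$s\in[-1,1]$. A state is \emph{reachable} if it occurs in some execution.

The loop body acts on plain environments by
\[
G(Y)=TY+(\hat c+\delta\eps_f)\,w .
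\]
Put $K_q=\norm{G^q(0)}$, a number that does not depend on the names of the
fresh symbols. Linearity and the triangle inequality give
\begin{equation}
\label{block}
G^q(Y)=T^qY+G^q(0),\qquad \norm{G^q(Y)}\leq\theta_q\norm Y+K_q .
\end{equation}

\section{Perturbed affine forms and their norm}
\label{forms}

\subsection{Concretization}

A \emph{perturbed form} \cite{GP08} is a finite sum
\[
\hat x=\alpha^x_0+\sum_{i\geq1}\alpha^x_i\eps_i+\beta^x\eps_U,
\qquad\beta^x\geq0 .
\]
The last term is an uncertainty that is not shared with any other form. Thus
$\hat x(t)$ is now the closed interval with center
$\alpha^x_0+\sum_{i\geq1}\alpha^x_it_i$ and radius $\beta^x$. The union of
these intervals is the \emph{concretization} $\gamma(\hat x)$, the closed
interval with center $\alpha^x_0$ and radius
$\sum_{i\geq1}|\alpha^x_i|+\beta^x$. The $\ell_1$ norm therefore depends only
on the concretization:
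\begin{equation}
\label{magnitude}
\norm{\hat x}:=\sum_{i\geq0}|\alpha^x_i|+\beta^x
=\max\{|u| : u\in\gamma(\hat x)\}.
\end{equation}

An \emph{environment} $X$ is a column of $d$ perturbed forms, and $\norm X$ is
again the largest of their norms. We write $X(t)\subseteq\R^d$ for the product
of their intervals at $t$, and $\bx(X)$ for the product of their
concretizations. Operations on environments are taken coordinatewise.

\subsection{The join operation}

The following operator is that of \cite[Section~3.7]{GP08}. It is stated there,
without proof, to give an upper bound whose concretization is the hull of those
of its operands.

\begin{deflem}
\label{joinlemma}
Let $J$ be the smallest interval containing $\gamma(\hat x)$ and
$\gamma(\hat y)$, and let $\rho$ be its radius. Define
$\hat z=\hat x\join\hat y$ as follows:
\begin{itemize}
\item $\alpha^z_0$ is the center of $J$;
\item for $i\geq1$, $\alpha^z_i$ is the number of least absolute value between
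$\alpha^x_i$ and $\alpha^y_i$, that is, the median of $0$, $\alpha^x_i$ and
$\alpha^y_i$;
\item $\beta^z=\rho-\sum_{i\geq1}|\alpha^z_i|$.
\end{itemize}
Then $\beta^z\geq0$, and:
\begin{enumerate}
\item[(a)] for $i\geq1$, $\alpha^z_i$ lies between $0$ and $\alpha^x_i$, and
between $0$ and $\alpha^y_i$;
\item[(b)] $\hat x(t)\cup\hat y(t)\subseteq\hat z(t)$ for every valuation $t$;
\item[(c)] $\gamma(\hat z)=J$ and
$\norm{\hat z}=\max(\norm{\hat x},\norm{\hat y})$.
\end{enumerate}
\end{deflem}

\begin{proof}
The median of three numbers lies between any two of them, which gives (a).
From $\gamma(\hat x)\subseteq J$ and (a), we get
\[
|\alpha^x_0-\alpha^z_0|\leq\rho-\sum_{i\geq1}|\alpha^x_i|-\beta^x,
\qquad
|\alpha^x_i-\alpha^z_i|=|\alpha^x_i|-|\alpha^z_i|\quad(i\geq1).
\]
Adding these gives $\sum_{i\geq0}|\alpha^x_i-\alpha^z_i|\leq\beta^z-\beta^x$.
So $\beta^z\geq0$, and the centers of $\hat x(t)$ and $\hat z(t)$ differ by at
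most the difference of their radii. The same holds for $\hat y$, which proves
(b). Finally, $\gamma(\hat z)=J$ by construction, and (c) follows from
\eqref{magnitude}.
\end{proof}

\section{Iteration schemes and their convergence}
\label{iteration}

\subsection{The shift operator and cyclic unfolding}

The \emph{shift} $\sh X$ \cite[Section~4.1]{GP08} is the plain environment
obtained by replacing $\eps_U$ with a different fresh symbol in each coordinate
of $X$. Clearly $\norm{\sh X}=\norm X$. Moreover, for an execution with
parameter $t$ and any $r\geq0$,
\begin{equation}
\label{exact}
v_k\in X(t)\quad\Longrightarrow\quad v_{k+r}=G^r(\sh X)(t')
\end{equation}
for some $t'$ that differs from $t$ only on the symbols created in computing
$G^r(\sh X)$. Indeed, give the shift symbols the values that select $v_k$ in
$X(t)$, and give the input symbols the values $s$ used by the execution. As
these symbols occur in neither $V$ nor $\hat c$, the valuation $t'$ is still a
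parameter of the execution.

\begin{defi}
\label{scheme}
Let $q\geq1$, and let $S$ be an environment, called the \emph{seed}. The
iteration with $q$ unfoldings is
\[
X_0=S,\qquad X_{k+1}=\Phi(X_k),\qquad\text{where }
\Phi(X)=X\join G^q(\sh X).
\]
The analyzer gives up, and returns $\top$, if the concretization of a
coordinate leaves a chosen \emph{cut-off interval} $I$. The
\emph{$(0,q,\nabla)$-scheme} is the iteration with seed
\[
S_q=V\join G(V)\join\cdots\join G^{q-1}(V).
\]
\end{defi}

By Lemma~\ref{joinlemma}(a), every noise symbol of $\Phi(X)$ already occurs in
$X$. The fresh symbols thus disappear at each join, and $\Phi(X)$ does not
depend on their names.

\paragraph{Remark:}
In \cite[Section~4.2]{GP08}, the scheme is written as the iteration of
$X\mapsto X\join F^q(\sh X)$ from $\bot$. The proof given there treats $F^q$ as
$q$ steps of the filter with no join between them, and leaves the first value
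$F^q(\bot)$ implicit. This value is our seed. Unfolding the loop equation
$X=V\cup G(X)$ gives
$X=V\cup\dots\cup G^{q-1}(V)\cup G^q(X)$, which explains the choice of $S_q$.
Joining the seed again at later steps would change nothing, because the
interval hull and the median with $0$ are both associative, commutative and
idempotent. One could also read the definition with the seed $V$, or unroll
the loop a few times first. We therefore prove the theorem for every seed.

\subsection{Convergence for stable filters}

\begin{theo}
\label{main}
Suppose that the filter \eqref{filter} is stable, and let $q$ satisfy
$\theta_q<1$, as all sufficiently large $q$ do. For any seed $S$, put
\[
R=\max\Bigl(\norm S,\ \frac{K_q}{1-\theta_q}\Bigr),
\]
and take $I\supseteq[-R,R]$. Then:
\begin{enumerate}
\item[(i)] $\norm{X_k}\leq R$ for all $k$, so the analyzer never returns $\top$;
\item[(ii)] the $X_k$ converge in $\ell_1$ to a fixpoint $X_\infty$ of $\Phi$;
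\item[(iii)] for any execution with parameter $t$, if $v_r\in S(t)$, then
$v_{r+kq}\in X_\infty(t)$ for all $k\geq0$.
\end{enumerate}
In particular, the limit of the $(0,q,\nabla)$-scheme is finite and contains
every reachable state, hence every output. With the seed $V$, every reachable
state is contained in one of the finite values $G^r(\sh X_\infty)$,
$0\leq r<q$, computed along the unfolded loop.
\end{theo}

\begin{proof}
(i) We have $\norm{X_0}\leq R$. If $\norm{X_k}\leq R$, then
Lemma~\ref{joinlemma}(c) and \eqref{block} give
\[
\norm{X_{k+1}}=\max\bigl(\norm{X_k},\norm{G^q(\sh X_k)}\bigr)
\leq\max(R,\ \theta_qR+K_q)=R .
\]

(ii) Fix a coordinate. Its concretizations increase and stay in $[-R,R]$, so
their endpoints converge. By Lemma~\ref{joinlemma}(a), each coefficient
$\alpha_i$ with $i\geq1$ moves towards $0$ without crossing it, so it converges
too. Only the finitely many symbols of $S$ occur, and $\alpha_0$ and $\beta$
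are continuous functions of the endpoints and of these coefficients. Hence the
$X_k$ converge to an environment $X_\infty$. On environments over the symbols
of $S$, the map $\Phi$ is built from affine maps, absolute values, minima and
maxima. It is therefore continuous, and $\Phi(X_\infty)=X_\infty$.

(iii) We show by induction that $v_{r+kq}\in X_k(t)$, the case $k=0$ being the
hypothesis. If this holds for $k$, then \eqref{exact} and
Lemma~\ref{joinlemma}(b) give
\[
v_{r+(k+1)q}=G^q(\sh X_k)(t')\in X_{k+1}(t')=X_{k+1}(t),
\]
since $X_{k+1}$ contains none of the fresh symbols. The sets $X_k(t)$ increase
with $k$, by Lemma~\ref{joinlemma}(b), so they all lie in $X_\infty(t)$.

For the last assertions, fix an execution and $r<q$. By \eqref{exact} with
$X=V$, the execution has a parameter $t$ with $v_r=G^r(V)(t)\in S_q(t)$. For
the seed $S_q$, part (iii) thus covers every index $r+kq$. For the seed $V$, it
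covers the indices $kq$, and \eqref{exact} covers the others.
\end{proof}

The next example shows that the two seeds do need different conclusions.

\begin{exem}
We return to Example~\ref{running}. For $q=4$ we have
$\bx(S_4)=[-1,\frac32]\times[\frac14,\frac32]$. One step of the
$(0,4,\nabla)$-scheme reaches a fixpoint with box
$[-1,\frac32]\times[-\frac38,\frac32]$, and all four bounds are attained.

With the seed $V=(-1,1)$, no value of $q$ gives a finite limit that contains
all outputs by itself. For $q\geq3$ we have $\theta_q\leq1$ and $K_q=0$, so
$\norm{X_k}\leq1$ for all $k$, and the output $\frac32$ is missed. For
$q\leq2$, suppose that the iterates are bounded. They contain no symbol
$\eps_i$, so their radii increase to a vector $\rho$ with
$\rho\geq|T^q|\rho$, where absolute values are taken entrywise. This gives
$\rho_1\geq\rho_2\geq\frac12\rho_1+\rho_2$ for $q=1$, and
$\rho_1\geq2\rho_2\geq2\rho_1$ for $q=2$. In both cases $\rho=0$, which is
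impossible because $X_1$ contains the distinct states $v_0$ and $v_q$.
\end{exem}

\paragraph{Remark:}
The sketch in \cite{GP08} also describes the limit as a \emph{least} fixpoint,
for the order $X\ll Y\Leftrightarrow X\join Y=Y$. This is not part of the
statement, but it is easy to recover for independent inputs, where $\hat c$ is
constant. Let $\Phi(Y)=Y$ and $S\ll Y$. If $a\in\R^d$ collects the coefficients
in $Y$ of a symbol $\eps_i$, Lemma~\ref{joinlemma}(a) gives
$\norm a_\infty\leq\norm{T^qa}_\infty\leq\theta_q\norm a_\infty$, so $a=0$.
Thus $\sh Y$ takes every value in $\bx(Y)$. If $\bx(X_k)\subseteq\bx(Y)$, it
follows that $\bx(G^q(\sh X_k))\subseteq\bx(G^q(\sh Y))\subseteq\bx(Y)$. By
induction and passage to the limit, $\bx(X_\infty)\subseteq\bx(Y)$. Since $Y$
contains no symbol $\eps_i$, this means that $X_\infty\ll Y$.

\subsection{Precision of the invariant}

For a stable filter, let $H$ be the smallest product of closed intervals that
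contains all reachable states. It is bounded by Theorem~\ref{main}. Put
$\mu=\max_{v\in H}\norm v_\infty$.

\begin{coro}
\label{precise}
If the filter is stable and $\theta_q<1$, the limit of the
$(0,q,\nabla)$-scheme, run without cut-off, satisfies
\[
H\subseteq\bx(X_\infty)\subseteq H+[-\eta_q,\eta_q]^d,
\qquad\text{where }\eta_q=\frac{2\mu\,\theta_q}{1-\theta_q}.
\]
In particular, the computed bounds tend to the exact ones as $q\to\infty$.
\end{coro}

\begin{proof}
The first inclusion follows from Theorem~\ref{main}. Every value of $G^r(V)$ is
reachable, so $\bx(G^r(V))\subseteq H$ for all $r$. Hence $\norm V\leq\mu$ and
$\bx(X_0)\subseteq H$. Suppose that $\bx(X_k)$ lies in
$H'=H+[-\eta_q,\eta_q]^d$, so that $\norm{X_k}\leq\mu+\eta_q$. With the same
input symbols on both sides, \eqref{block} gives
\[
G^q(\sh X_k)=G^q(V)+T^q(\sh X_k-V).
\]
The last term has norm at most $\theta_q(2\mu+\eta_q)=\eta_q$. Therefore
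$\bx(G^q(\sh X_k))\subseteq H'$, and $\bx(X_{k+1})\subseteq H'$ by
Lemma~\ref{joinlemma}(c). Since $H'$ is closed, it contains $\bx(X_\infty)$.
Finally, $\eta_q\to0$ by \eqref{theta}.
\end{proof}

It follows that the cut-off can be chosen before $q$. Any interval $I$ whose
interior contains all the factors of $H$ works for all sufficiently large $q$.

\section{Conclusion, related and future work}
\label{conclusion}

The convergence theorem follows from the contraction \eqref{block} and the
three properties of the join in Lemma~\ref{joinlemma}. Its proof needs no
minimal upper bounds, no completeness of the domain and no monotonicity of the
transfer functions.

Goubault and Putot later introduced a global order on tuples of forms
\cite{GP09}. They show there that a Kleene-like iteration of a strict,
continuous and increasing functional tends either to $\top$ or to a
post-fixpoint. An implementation of their approach is described in
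\cite{GGP09}. Feret \cite{Fer04} and Monniaux \cite{Mon07} bound the outputs of
filters with abstractions designed for that purpose, and they also account for
rounding errors.

For interval iterations without joins, the relevant quantity is the spectral
radius of the entrywise absolute value of the matrix; see Mayer and Warnke
\cite{MW03} and Revol \cite{Rev23}. Xie and Alanwar \cite{XA26} obtain
invariant boxes from a contraction over a block of steps, for recurrences with
nonnegative diagonal transitions. The estimate in Corollary~\ref{precise},
which combines finitely many exact steps with a geometric bound on the
remainder, follows an idea familiar from the approximation of minimal invariant
sets in control theory \cite{RKKM05}.

Our results concern real arithmetic and affine loop bodies. It would be useful
to know which non-linear loops satisfy a bound like \eqref{block} on a suitable
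ball, since the proof that the iterates converge needs nothing more from the
loop body.

\end{document}
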